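# Closing the gap in safe obstacle discretization: worst-case exponent 7/4 for convex planar robots with a corner among moving obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

A receding-horizon planner can certify a trajectory by checking it against finitely many points placed within a buffer distance $b$ of the obstacles. Each point becomes a constraint in the online optimization. For a rectangular robot among moving obstacles, the existing construction uses order $b^{-2}$ points per unit of obstacle perimeter.

This paper determines the best possible worst-case exponent. Consider a convex planar robot with bounded velocity and acceleration, and fix the time and sensor horizons. Every moving obstacle, whatever its shape or speed, can be replaced by $b^{-7/4-o(1)}$ space-time points so that any motion avoiding the points avoids the obstacle. If the footprint has a corner, some obstacles require $b^{-7/4+o(1)}$ points, even when only constant-velocity translations from arbitrary positions must be certified. The same exponent holds for a solid cylinder, in arbitrary poses, among static obstacles in a bounded region of three-dimensional space.

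Both results follow from a sharp packing theorem for wedges, proved with high-low incidence estimates and the multilinear Kakeya inequality. The bounds are asymptotic and concern the number of constraints, not running time.

## 1 Introduction

A mobile robot that replans as it moves must certify each new trajectory within a fixed time. Reachability-based Trajectory Design (RTD) does so by replacing obstacles with finite point sets (Kousik et al., 2018). The points may lie up to a distance $b$ outside the obstacle. A small buffer preserves free space, but it requires more points, and hence more constraints.

The main **contribution** of this work is the exact worst-case exponent of this tradeoff for convex planar robots with a corner among moving obstacles.

This section reviews the literature (Section 1.1), outlines the argument (Section 1.2), lists the contributions (Section 1.3), and fixes notation (Section 1.4).

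### 1.1 Related Work

#### 1.1.1 Obstacle Discretization

Kousik et al. (2018) sample the boundary of a buffered static polygon. They derive a safe spacing from Strang's (1982) theorem on moving a convex set through a gap; for a rectangle the spacing is $2b$. Vaskov et al. (2019) treat moving obstacles by repeating this sampling at time steps proportional to the buffer. For a rectangle, that gives order $b^{-2}$ points per unit of perimeter and time.

Both constructions give sufficient conditions, and their size grows with the complexity of the obstacle.

#### 1.1.2 Geometric Approximation

For half-space queries, a bounded set in $\mathbb R^3$ can be approximated to accuracy $b$ by $O(b^{-1})$ of its points. This belongs to the theory of convex approximation and kernels (Dudley, 1974; Agarwal et al., 2004). The corner of a moving robot, however, sweeps out a wedge in space-time. A wedge can enter concavities that no half-space detects.

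#### 1.1.3 Incidence Geometry

Consider points in the unit square, each on a line that stays at distance $\delta$ from all the other points. Cohen, Pohoata and Zakharov (2024) proved that there are at most $\delta^{-3/2-o(1)}$ such points, using the high-low method of Roth (1972) and Guth et al. (2019). Pohoata (2026), building on Hunter et al. (2026), showed that this exponent is sharp. Maldague et al. (2025) study points and lines in $\mathbb R^3$.

Wedges pose a different problem. The edge of a wedge may pass above other points, but it may not pass below them.

### 1.2 Proposed Method

We first reduce discretization to a packing problem: how many points can each lie on the edge of a wedge that stays $\delta$-far from the other points?

For the lower bound, we tile a parabolic cylinder with about $\delta^{-1}$ nearly flat patches. Each patch carries a copy of Pohoata's configuration with $\delta^{-3/4+o(1)}$ points.

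For the upper bound, we must rule out rough surfaces that do better. We decompose a configuration into nested pieces. Where a piece is concentrated, rescaling costs little. Where it is not, incidence estimates force concavity along lines. The pieces then either flatten quickly or contain many nearly straight lines, and the multilinear Kakeya inequality controls the second case.

The phase-space cells, and the pairing of a coarse incidence estimate with the high-low inequality, come from Cohen et al. (2024). The entropy bookkeeping is in the spirit of Furstenberg (2008) and Hochman and Shmerkin (2012). The use of multilinear Kakeya to count joints goes back to Bennett et al. (2006).

### 1.3 Contributions

This paper makes **three contributions**.

**First**, it solves the wedge packing problem up to subpolynomial factors (Theorem 7).

**Second**, for a convex planar robot with bounded velocity and acceleration, it bounds the size of a safe discretization independently of the obstacle within fixed horizons. The exponent is optimal when the footprint has a corner (Theorem 3).

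**Third**, it obtains the same exponent for a class of three-dimensional convex robots that includes circular cylinders (Theorem 5).

### 1.4 Organization and Notation

Section 2 gives the models and results, and Section 3 reduces them to packing. Section 4 builds the decomposition, Section 5 gives the incidence estimates, and Section 6 proves the packing bound. Section 7 returns to trajectory optimization. The longer proofs are in the appendices.

The letters $c,C$ denote positive constants independent of $b$ and $\delta$. The *mass* of a subset of a finite set is its relative cardinality. Random elements are uniform unless stated otherwise.

## 2 Robot and Obstacle Models

This section defines safe discretizations, first in planar space-time and then in three-dimensional space. A reader interested only in the results can read Definition 2 and Theorems 3 and 5.

### 2.1 Planar Robots and Moving Obstacles

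**Assumption 1.** The footprint $X_0\subset\mathbb R^2$ is compact and convex, with nonempty interior. Positive numbers $T$, $D_{\rm sense}$ and $V$ are fixed. A *motion* is a family $R_t\in\mathsf{SE}(2)$, $t\in[0,T]$, whose position and heading have first derivatives that are bounded by $V$ and are $V$-Lipschitz. Its initial pose is arbitrary.

An *obstacle* is any compact set $O\subset[0,T]\times\{p:\|p\|\le D_{\rm sense}\}$. Its slice at time $t$ is $O_t$. A motion *meets* a space-time set if that set contains some $(t,p)$ with $p\in R_tX_0$.

**Definition 2.** A *safe discretization of $O$ with buffer $b$* is a finite set $S$ such that

1. $\operatorname{dist}(p,O_t)\le b$ for every $(t,p)\in S$, and
2. every motion that meets $O$ also meets $S$.

Let $N(b)$ be the supremum, over all obstacles, of the least size of such a set.

**Theorem 3.** *Under Assumption 1, $N(b)\le b^{-7/4-o(1)}$ as $b\to0$. If $X_0$ has a corner, meaning a boundary point with two distinct supporting lines, then*
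$$N(b)=b^{-7/4+o(1)}.$$
*The lower bound holds even if the motions are restricted to constant-velocity translations and $O_t$ is a single polygon whose boundary moves with bounded speed. The number of vertices of this polygon depends on $b$.*

### 2.2 Three-Dimensional Robots and Static Obstacles

**Definition 4.** Let $W=\{(x,y,z):|y|+x^2\le z\le1\}$. A *$K$-wedge at $p$* is a set $p+AW$, where $A$ is linear and $\|A\|,\|A^{-1}\|\le K$.

For a convex body $B\subset\mathbb R^3$, define $N_B(b)$ as above. Obstacles are now compact subsets of a fixed ball, $S$ lies within distance $b$ of $O$, and every rigid placement of $B$ that meets $O$ must meet $S$.

**Theorem 5.** *Suppose that, for some $K$, the body $B$ contains a $K$-wedge at each of its points. Then $N_B(b)\le b^{-7/4-o(1)}$. If in addition some boundary point has two distinct supporting planes, then $N_B(b)=b^{-7/4+o(1)}$. A solid circular cylinder satisfies both hypotheses.*

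## 3 Obstacle Representation

This section states the packing problem behind both theorems. For a planar robot, $x$ should be read as time, $(y,z)$ as the position of a corner, and $(\theta,s)$ as the velocity of that corner.

**Definition 6.** A *flag* $\omega=(x,y,z,\theta,s)$ is the point $(x,y,z)$ together with the line through it of direction $(1,\theta,s)$. We call $z$ its *height* and $s$ its *slope*. For two flags, put
$$D(\omega,\omega')=y'-y-\theta(x'-x),\qquad E(\omega,\omega')=z+s(x'-x)-z',\qquad \Phi=E+|D|.$$
A set of flags is *$\delta$-separated* if $\Phi(\omega,\omega')\ge\delta$ whenever $\omega\ne\omega'$.

These quantities depend on $\omega'$ only through its point. The set $\{\Phi(\omega,\cdot)\le0\}$ is a dihedral wedge whose edge is the line of $\omega$. We will use the identities
$$
\begin{aligned}
E(\omega,\omega')+E(\omega',\omega)&=(s-s')(x'-x),\\
D(\omega,\omega')+D(\omega',\omega)&=(\theta'-\theta)(x'-x).
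\end{aligned}\tag{1}
$$

**Theorem 7.** *The largest $\delta$-separated subset of $[-1,1]^5$ has $\delta^{-7/4+o(1)}$ elements.*

A greedy selection turns the upper bound into an obstacle representation.

**Lemma 8.** *Fix $K$ and a ball in $\mathbb R^3$. Every subset $O$ of the ball has a subset $O'$ of size at most $\delta^{-7/4-o(1)}$ such that each $K$-wedge at a point of $O$ comes within distance $C\delta$ of $O'$.*

Appendix A proves the lower bound in Theorem 7, and deduces Lemma 8 and Theorems 3 and 5 from Theorem 7. The next three sections prove the upper bound.

## 4 Multiscale Decomposition

This section introduces the symmetries of the problem (Section 4.1), builds a hierarchy of pieces (Section 4.2), and measures how the pieces are distributed along lines (Section 4.3). The proofs of the lemmas are in Appendix B.

### 4.1 Cells and Frames

Let $l,\alpha\le1$ be powers of two. A *cell of shape $(l,\alpha)$* is a set of flags of the form
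$$0\le x-x_0<l,\qquad 0\le\theta-\theta_0<\alpha,\qquad 0\le y-y_0-\theta_0(x-x_0)<l\alpha,$$
where $x_0\in l\mathbb Z$, $\theta_0\in\alpha\mathbb Z$ and $y_0\in l\alpha\mathbb Z$. Cells of shape $(\rho,1)$ are *$\rho$-squares*, and cells of shape $(1,\rho)$ are *$\rho$-tubes*.

Two flags in one cell satisfy
$$|x-x'|\le l,\qquad|\theta-\theta'|\le\alpha,\qquad|D|\le2l\alpha.\tag{2}$$
Conversely, a set whose pairs satisfy (2) up to constant factors meets $O(1)$ cells of that shape. The duality $(x,y,\theta)\mapsto(\theta,\theta x-y,x)$ exchanges the two arguments of $D$. It therefore preserves the description (2), with $l$ and $\alpha$ exchanged.

A *frame* with parameters $(l,\alpha,h)$ and *tilt* $\zeta$ is a change of coordinates
$$\hat x=\frac{x-x_0}{l},\qquad \hat\theta=\frac{\theta-\theta_0}{\alpha},\qquad \hat y=\frac{y-y_0-\theta_0(x-x_0)}{l\alpha},$$
$$\hat s=\frac{s-s_0-\zeta\theta}{h},\qquad \hat z=\frac{z-z_0-s_0x-\zeta y}{lh}.$$
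Frames compose, and
$$\hat D=\frac{D}{l\alpha},\qquad \hat E=\frac{E+\zeta D}{lh}.\tag{3}$$

The *unit box* is $\{x,y,\theta\in[0,1),\ |s|\le1\}$; heights in it are unrestricted. An *$h$-strip* is a set $\{|s-s_0-\zeta\theta|\le h\}$. The part of the unit box in a cell or strip is mapped back into the unit box by a frame with parameters $(l,\alpha,1)$ or $(1,1,h)$, respectively.

The next lemma disposes of the smallest cells.

**Lemma 9.** *In a $\delta$-separated subset of $[-1,1]^5$, each coordinate $\theta$ can be changed by at most $1/2$ so that the set is $\delta/2$-separated and every cell with $l\alpha\le\delta/100$ contains $O(\log(1/\delta))$ flags.*

### 4.2 Constructing the Hierarchy

Consider a sequence $\delta\to0$ and finite sets $\Omega$ in the unit box with $\log|\Omega|\le\delta^{-o(1)}$. All limits are taken along a fixed nonprincipal ultrafilter.

Let the integer $n$ tend to infinity sufficiently slowly. After multiplying $\delta$ by a factor $\delta^{o(1)}\le1$, we may assume that $\delta^{1/n}$ is a power of two. Exponents of $\delta$ are rounded to multiples of $1/n$.

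Each *level* of the hierarchy consists of disjoint *pieces*. Each piece has a frame mapping it into the unit box, with parameters $(\delta^u,\delta^v,\delta^\sigma)$ common to the level. Put
$$r=u+v+\sigma,\qquad w=\max(0,1-u-\sigma),$$
and call $r$ the *clock*. The first level has the single piece $\Omega$, with $u=v=\sigma=0$.

In the frame of a piece we use two kinds of *test sets*:

- cells of shape $(\delta^{a_1},\delta^{a_2})$, where $0<a_1+a_2\le1-u-v$, with a prescribed *price* $\chi(a_1,a_2)\le2(a_1+a_2)$;
- optionally, $\delta^a$-strips, where $0<a\le w$, with price $\varepsilon a$ for a fixed $\varepsilon\in(0,1/10)$.

Let $Y$ be a piece, and let $|Y|$ be its initial size. As long as some test set contains at least $\delta^{\rm price}|Y|$ remaining flags, extract those flags. Classify all flags of the level by the shape of the test set that extracted them, or as left over. Keep the largest class.

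- If that class corresponds to a shape, its extracted sets become the next pieces, with the corresponding frames. This is a *cheap move*. Each piece has at most $\delta^{-\rm price}$ children.
- Otherwise, call the current level *spread*, and split the leftover part of each piece into $\delta^{1/n}$-squares. This is a *forced move*. Each piece has at most $\delta^{-2/n}$ children.

Stop when $u+v=1$. There are at most $2n$ moves, so a fraction $\delta^{o(1)}$ of the flags survives.

We next make the hierarchy uniform. Consider the partitions obtained from a level by subdividing into cells at most twice in succession, with exponents in $[0,1]$. Include also the common refinements of up to four such partitions. This gives $J=n^{O(1)}$ partitions.

Pigeonhole the flags by the dyadic sizes of their $J$ classes, keeping a fraction $\vartheta=\delta^{o(1)}$ of $\Omega$. Then repeatedly delete any class or piece that retains less than $\vartheta/(4J)$ of its initial size. At most half of the kept flags are deleted. Replace $\Omega$ by the remainder. Then:

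- **(U)** In each of these partitions, all nonempty classes have the same size up to a factor $\delta^{-o(1)}$.
- **(S)** In each piece of a spread level, every test set has mass at most $\delta^{{\rm price}-o(1)}$.

Let $\mathcal R\subset[0,2]$ be the set of limits of clocks of levels, and let $\mathcal C\subset\mathcal R$ be the set of limits of clocks of spread levels. Both sets are closed. Represent each $r\in\mathcal R$ by a sequence of levels, chosen spread if $r\in\mathcal C$. Across a gap of $\mathcal C$, forced moves advance the clock by $o(1)$ in total.

For $r\le r'$ we write $\Delta u=u(r')-u(r)$, and similarly for other functions. One more property will be needed:

- **(M)** At most $\delta^{-\varepsilon\Delta\sigma-o(1)}$ descendants at clock $r'$ of a piece at clock $r$ meet a given cell of shape $(\delta^{\Delta u},\delta^{\Delta v})$ in its frame.

Indeed, by (2), each move into cells offers $O(1)$ choices, while a move into $\delta^a$-strips offers at most $\delta^{-\varepsilon a}$.

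### 4.3 Entropy Along Lines

Let $H$ denote the limit of Shannon entropy divided by $\log(1/\delta)$, for a random flag of $\Omega$. For the partitions in (U), this is the exponent of the number of classes.

Let $Y_r$ be the piece containing the random flag. Let $L_{r,\lambda}$ record that piece together with the $\delta^\lambda$-tube, in its frame, that contains the flag. Define
$$G(r)=H(Y_r),\qquad \xi(r,r';\lambda)=H(Y_{r'}\mid L_{r,\lambda}).$$
Extend $u,v,\sigma,G$ affinely across the gaps of $\mathcal R$. They are nondecreasing and $2$-Lipschitz. Dots denote derivatives with respect to $r$.

**Lemma 10.** *There is a nondecreasing $2$-Lipschitz function $m$ with the following properties.*

*(a) For $r\le r'$ in $\mathcal R$,*
$$\xi(r,r';\Delta v)\le\Delta m+\Delta u,\qquad \Delta G\le\Delta m+\Delta u+2\Delta v.$$

*(b) For almost every $r$ and every fixed $K$, as $\tau\to0$,*
$$\xi(r_1,r_2;\lambda)=\dot m(r)(r_2-r_1)+o(\tau).$$
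*This holds uniformly for $r_1\le r_2$ in $\mathcal R\cap[r,r+K\tau]$ and $\Delta u+\Delta v\le\lambda\le K\tau$, with increments taken over $[r_1,r_2]$.*

Call $r\in\mathcal C$ *regular* if it is a Lebesgue density point of $\mathcal C$, the functions $u,v,\sigma,G,m$ are differentiable there, and (b) holds. Almost every point of $\mathcal C$ is regular.

## 5 Conditions for Ordered Incidences

This section shows that a set of flags that is not concentrated in cells has many pairs with small $D$, even when the order of their heights is prescribed. Below, $\omega$ and $\omega'$ are independent elements of a finite set $Y$ in the unit box. The proofs are in Appendix C.

**Lemma 11.** *Let $0<\delta\le\rho\le1/10$ and $\eta>0$. Suppose that, for every dyadic $\varrho\in[\delta,1]$, the largest mass of a $\varrho$-square times the largest mass of a $\varrho$-tube is at most $K^2\varrho^{3+2\eta}$. Let $I$ be $[0,\delta]$ or $[-\delta,0]$. Then, for any $f,f':Y\to[-\infty,\infty]$,*
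$$\frac{\Pr(D\in I,\ f(\omega)\le f'(\omega'))}{\delta}\ \ge\ c\,\frac{\Pr(|D|\le\rho,\ f(\omega)\le f'(\omega'))}{\rho}-C_\eta K\rho^\eta\log(2|Y|).$$

The next lemma is a version of Theorem 1.9 of Cohen et al. (2024) with an order constraint.

**Lemma 12.** *Let $P_1,P_2\in(1,2]$ satisfy $P_1+P_2>3$, and let $\gamma>0$. There is $\kappa_0>0$ such that the following holds for all sufficiently small $\rho$. Suppose that $\log|Y|\le\rho^{-\kappa_0}$, and that every cell with $l\alpha\ge\rho$ has mass at most $\rho^{-\kappa_0}l^{P_1}\alpha^{P_2}$. Then, for $I=[0,\rho]$ or $[-\rho,0]$,*
$$\Pr(D\in I,\ z\le z')\ge\rho^{1+\gamma}.$$

## 6 Bounding the Number of Flags

This section proves the upper bound in Theorem 7. Section 6.1 chooses the prices, Section 6.2 states two geometric lemmas, and Section 6.3 combines them. The lemmas are proved in Appendix D.

### 6.1 Choosing the Prices

Take any sequence of $\delta$-separated sets with $\delta\to0$. Their points are at least $\delta/4$ apart, so they have $O(\delta^{-3})$ elements.

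Apply Lemma 9, keep the most populous cell of shape $(1,1)$, pass to its frame, and decrease $\delta$ by a constant factor. We obtain sets $\Omega$ in the unit box in which $|D|\le\delta$ implies $E\ge\delta$ for distinct flags. Every cell with $l\alpha\le\delta$ contains $O(\log(1/\delta))$ of these flags.

Consider any frame, and put $\hat\delta=\delta/(l\alpha)$. Choose $I=\pm[0,\hat\delta]$ to have the sign of the tilt. By (3),
$$\omega\ne\omega',\quad \hat D\in I\quad\Longrightarrow\quad \hat E\ge\frac{\delta}{lh}.\tag{4}$$

Fix $\varepsilon$, and build the hierarchy with strips and with the prices
$$\chi(a_1,a_2)=\left(\tfrac32+\varepsilon\right)(a_1+a_2)+\tfrac14\min(a_1,w)-\tfrac14\min(a_2,w).\tag{5}$$
When $a_1,a_2\le w$, this equals $(\frac74+\varepsilon)a_1+(\frac54+\varepsilon)a_2$. At every scale, $\chi(a,0)+\chi(0,a)=(3+2\varepsilon)a$. Thus Lemma 11 applies in each spread piece, down to scale $\hat\delta$, with $\eta=\varepsilon$ and $K=\delta^{-o(1)}$.

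### 6.2 Geometry of Spread Pieces

**Lemma 13.** *There is $\kappa=\kappa(\varepsilon)\in(0,1)$ such that every $r\in\mathcal C$ with $u+v<1$ has the following properties, in the frames of its pieces.*

*(a) $w>0$.*

*(b) Let $0<\lambda<\min(w,1-u-v)$. Two flags that are conditionally independent given $L_{r,\lambda}$ satisfy $E\ge-\delta^{\kappa\lambda}$, except with probability at most $\delta^{\kappa\lambda}$.*

*(c) $H(\lfloor z\rfloor\mid Y_r)=0$.*

By (1), part (b) says that slopes decrease along a thin tube. Suppose that the number of pieces along a tube grows faster than their slope ranges shrink. Then the flags in a tube become nearly collinear within each piece. The next lemma treats this case.

**Lemma 14.** *Let $r$ be regular, with $u+v<1$. If $\dot u>\dot v$ and $\dot m>(1+\varepsilon)\dot\sigma$, then*
$$2\dot m\le\dot u-\tfrac12\dot v+(1+2\varepsilon)\dot\sigma.$$

### 6.3 Proving the Upper Bound

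We show that
$$\Psi(r)=G-\tfrac32(u+v)-\tfrac14\min(1,u+\sigma)-\varepsilon r$$
is at most zero at the final clock. We have $\Psi(0)=0$. By (5), cheap moves do not increase $\Psi$, so it does not increase across a gap of $\mathcal C$. Since $\Psi$ is Lipschitz, it suffices to prove $\dot\Psi\le0$ almost everywhere on $\mathcal C$.

Almost everywhere on $\{u+v=1\}$ we have $\dot u=\dot v=0$ and $\dot G\le\varepsilon\dot\sigma$, which gives the claim there.

Now let $r$ be regular with $u+v<1$. By Lemma 13(a), $w>0$. We must therefore show
$$\dot G\le\tfrac74\dot u+\tfrac32\dot v+\tfrac14\dot\sigma+\varepsilon.\tag{6}$$
Counting children in the moves near $r$ gives
$$\dot G\le2\dot u+\left(\tfrac54+\varepsilon\right)\dot v+\varepsilon\dot\sigma,\tag{7}$$
and Lemma 10(a) gives
$$\dot G\le\dot m+\dot u+2\dot v.\tag{8}$$
Recall that $\dot u+\dot v+\dot\sigma=1$. There are three cases.

1. If $\dot v\ge\dot u$, then (7) implies (6).
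2. If $\dot m\le(1+\varepsilon)\dot\sigma$, add $3/4$ of (7) to $1/4$ of (8).
3. Otherwise, Lemma 14 and (8) give $\dot G\le\frac32\dot u+\frac74\dot v+(\frac12+\varepsilon)\dot\sigma$. Average this with (7).

This proves (6). At the final clock, it follows that $G\le\frac74+2\varepsilon$. By (2), each final piece has $O(\log(1/\delta))$ flags. Since $\varepsilon$ and the sequence were arbitrary, the upper bound follows. ∎

## 7 Online Trajectory Optimization

This section records the consequence for RTD. Suppose that an offline computation supplies a function $w_{\rm FRS}(t,p,k)$ that is at least $1$ whenever the robot can occupy $p$ at time $t$ while tracking the parameter $k$, as in Vaskov et al. (2019). Suppose also that the true motions satisfy Assumption 1. For a safe discretization $S$, impose
$$w_{\rm FRS}(t,p,k)<1\qquad\text{for all }(t,p)\in S.$$

**Remark 15.** Every feasible $k$ is collision-free on $[0,T]$. Every $k$ whose certified reachable set avoids the $b$-buffered obstacle is feasible. By Theorem 3, $b^{-7/4-o(1)}$ constraints achieve both properties, regardless of the number, perimeter or speed of the obstacles.

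## 8 Conclusion

For a convex planar robot with a corner and with bounded velocity and acceleration, the worst-case size of a safe discretization of moving obstacles within fixed horizons is $b^{-7/4+o(1)}$. The same exponent holds for a cylinder among static obstacles in three dimensions.

The proof gives no explicit rate for the $o(1)$ term, and no claim is made that the points can be selected in real time. The lower bound concerns point representations that serve all initial poses and all small constant velocities. Simple obstacles, or a restricted family of trajectories, may need fewer points.

## Appendix A: Obstacle Representation

This appendix proves the lower bound in Theorem 7, followed by Lemma 8 and Theorems 3 and 5.

### A.1 The Lower Bound in Theorem 7

Theorem 1.1 of Pohoata (2026) states that, for every $\gamma>0$ and all large $k$, there are points $p_1,\dots,p_k\in[0,1]^2$ and lines $\ell_i\ni p_i$ with $\operatorname{dist}(p_i,\ell_j)\ge k^{-2/3-\gamma}$ for $i\ne j$.

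Put $\rho=\sqrt{2\delta}$. We obtain $\rho^{-3/2+o(1)}$ pairs with separation $\rho$. After exchanging the axes if necessary, at least half of the lines have $|dy/dx|\le1$; keep those.

Shrink this configuration by the factor $\rho$. Place a copy at each point of $2\rho\mathbb Z\times4\rho\mathbb Z$ for which it fits in the unit square. Let $\theta$ be the value of $dy/dx$ on each line, and set $z=-x^2/2$ and $s=-x$. Then $E=(x'-x)^2/2\ge0$.

Distinct flags in one copy have $|D|\ge\rho^2$. Flags in different copies in the same column have $|D|\ge2\rho$. Flags in different columns have $E\ge\rho^2/2$. The set is therefore $\delta$-separated, and it has $\rho^{-7/2+o(1)}=\delta^{-7/4+o(1)}$ elements. ∎

### A.2 Proof of Lemma 8

Split the pairs $(p,A)$, with $p\in O$ and $A$ as in Definition 4, into $O(1)$ small classes. After an affine change of coordinates in each class, we may assume that $\|p\|\le10^{-3}$ and $\|A^{-1}-\mathrm{Id}\|\le10^{-3}$.

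Let $(1,\theta,s)$ be parallel to $A(1,0,0)$. Then $AW$ contains every vector $(x,\theta x+\tilde y,sx+\tilde z)$ of norm at most $1/100$ that satisfies
$$\tilde z\ge2|\tilde y|+8x^2.$$
Indeed, $A^{-1}$ sends this vector to $(\lambda x,\tilde y,\tilde z)+e$, where $|\lambda|\le1.1$ and $\|e\|\le\tilde z/100$, and that point lies in $W$.

Associate with $(p,A)$ the flag
$$(x_p,\ 2y_p,\ z_p-8x_p^2,\ 2\theta,\ s-16x_p)\in[-1,1]^5.$$
If $p'-p$ is written in the form above, then $\Phi=2|\tilde y|+8x^2-\tilde z$. Hence $\Phi\le C\delta$ implies $p'+(0,0,C\delta)\in p+AW$.

Take a $\delta$-net of these flags, of size $O(\delta^{-5})$. Say that $\omega'$ *covers* $\omega$ if $\Phi(\omega,\omega')<\delta$; each flag covers itself. By Theorem 7, independent sets for this relation have size at most $a=\delta^{-7/4-o(1)}$.

By Turán's theorem, any $k$ flags contain at least $k^2/(2a)$ ordered covering pairs. So one of them covers at least $k/(2a)$ of them. Greedy selection covers the whole net with $O(a\log(1/\delta))$ flags. Since $\Phi$ is Lipschitz, the corresponding points of $O$ form the required set. ∎

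### A.3 The Upper Bounds in Theorems 3 and 5

Extend a planar motion to all times with constant linear and angular velocity. We check that its swept set contains a $K$-wedge at each of its points.

Let $\varrho$ be half the inradius of $X_0$. For each $q\in X_0$ there is a disc in $X_0$ of radius $\varrho$ whose center $q'$ satisfies $\|q'-q\|\ge\varrho$. At time $t_0$, let $p$ and $\dot p$ be the position and velocity of $q$, and put $d=R_{t_0}q'-R_{t_0}q$.

By convexity and Taylor's theorem, the footprint at time $t_0+t$ contains $p+t\dot p+zd+e$ whenever $0\le z\le1$ and $\|e\|+Ct^2+Cz|t|\le z\varrho$. For a small constant $c$, the swept set therefore contains the image of $W$ under
$$(x,y,z)\mapsto(t_0+cx,\ p+cx\dot p+zd+cyd^\perp).$$
This map has bounded distortion, as required.

Apply Lemma 8 with $\delta$ a small constant multiple of $b$. Since speeds are bounded, any motion that meets $O$ has $\operatorname{dist}(p,R_tX_0)\le b/2$ for some $(t,p)\in O'$. By convexity, $R_tX_0$ then contains a disc of radius $cb$ lying within distance $b$ of $p$. Replace each $(t,p)\in O'$ by a grid of $O(1)$ points at time $t$ that meets every such disc. This proves the upper bound in Theorem 3.

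The same grid argument in $\mathbb R^3$ proves the upper bound in Theorem 5.

Finally, consider a cylinder. Each point of a disc lies on the boundary of a contained disc of half the radius. Each point of an interval is an endpoint of a subinterval of half the length. So, in boundedly scaled coordinates at any of its points, the cylinder contains $\{x^2\le a\le2,\ 0\le a'\le2\}$. This set contains $W$ under the substitution $a=z+y$, $a'=z-y$. A point on the rim has two supporting planes. ∎

### A.4 The Lower Bounds in Theorems 3 and 5

Take the flags $\omega_i$ of Section A.1, with points $p_i=(x_i,y_i,z_i)$. Put $W_i=\{\Phi(\omega_i,\cdot)\le0\}$ and
$$O=\Big\{x,y\in[0,1],\quad -6\le z\le\max_j\big(z_j-3|x-x_j|-2|y-y_j|\big)\Big\}.$$
Each slice at fixed $x$ is a polygon, and its boundary moves with speed at most $3$.

If $q=(x,y,z)$ lies under the $j$th cone, then
$$\Phi(\omega_i,q)\ge\Phi(\omega_i,p_j)+\tfrac13(z_j-z),\qquad \|q-p_j\|\le2(z_j-z).$$
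Take $\delta$ to be a large constant multiple of $b$. If $q\in O$ is within distance $b$ of $W_i$, these inequalities force $j=i$ and $\|q-p_i\|\le Cb$.

The points $p_i$ are at least $\delta/4$ apart. Hence a set that lies within distance $b$ of $O$ and meets every $W_i$ needs a different point for each $i$. A fixed invertible linear map changes only the constants in this conclusion.

For Theorem 3, choose affine coordinates in which the corner is the origin and $X_0\subset\{z\ge|y|\}$. Translating the corner along the line of $\omega_i$ sweeps a subset of $W_i$ that contains $p_i$. Rescale time to $[0,T]$, and shrink the $(y,z)$-coordinates of the configuration to respect $D_{\rm sense}$ and $V$. This does not change the cone $\{z\ge|y|\}$, so the lower bound follows.

For Theorem 5, choose orthonormal coordinates with $0\in B\subset\{z\ge2c|y|\}$. Apply $(x,y,z)\mapsto(x,\eta y/c,\eta z)$ to the configuration, with $\eta$ small. Each $W_i$ now has cross-section $\{z\ge c|y|\}$, and its edge makes an angle $O(\eta)$ with the $x$-axis. It therefore contains a slightly rotated copy of $B$ through $p_i$. A final uniform shrinking of the configuration puts $O$ in the prescribed ball and preserves this property. ∎

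## Appendix B: Multiscale Decomposition

### B.1 Proof of Lemma 9

The idea is that flags crowded into one cell have well-separated slopes, which leaves room to turn their lines.

Write $\Phi_{ij}=\Phi(\omega_i,\omega_j)$, and similarly for $D$ and $E$. Put
$$\varrho_i=\min\Big(1,\ \min_{j\ne i}\frac{\Phi_{ij}}{|x_j-x_i|}\Big).$$
Add to each $\theta_i$ an independent uniform variable in $[0,\varrho_i/2]$. Every $\Phi_{ij}$ changes by a factor in $[1/2,3/2]$.

Fix a cell with $\delta/200<l\alpha\le\delta/100$. Call $i$ a *candidate* if some allowed perturbation puts $\omega_i$ in this cell, and fix one such perturbation for each candidate. Two candidates have $|D_{ik}|\le\delta/50$, so $E_{ik}\ge0.48\delta$. By (1),
$$(s_i-s_k)(x_k-x_i)\ge0.96\delta.$$

Order the candidates by $x$. Let $k$ follow $i$, at distance $d$. Then $\delta/3\le d\le l$ and $s_i-s_k-\alpha\ge\delta/(2d)$. For any flag $j$ with $x_j-x_i\ge2d$,
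$$\Phi_{ij}\ge\Phi_{kj}+E_{ik}-|D_{ik}|+(s_i-s_k-\alpha)(x_j-x_k)\ge\frac{\delta}{4d}(x_j-x_i).$$
The last bound also holds for $j\ne i$ with $0\le x_j-x_i\le2d$, because $\Phi_{ij}\ge\delta/2$. The same argument applies on the left of $i$.

A candidate with adjacent gaps $d^-$ and $d^+$ therefore has $\varrho_i\ge\delta/(6(d^-+d^+))$. It lands in the cell with probability at most $12\alpha(d^-+d^+)/\delta$. The expected population of the cell is at most $2+24l\alpha/\delta<3$.

Chernoff's inequality and a union bound over $\delta^{-O(1)}$ cells give the claim for these shapes. Smaller cells are covered by $O(1)$ such cells. ∎

### B.2 Proof of Lemma 10

The function $\xi$ is nonincreasing and $2$-Lipschitz in $\lambda$. By (2), $L_{r',\lambda}$ determines $L_{r,\lambda}$ up to $O(1)$ choices. Likewise, $(Y_{r'},L_{r,\lambda+\Delta u+\Delta v})$ determines $L_{r',\lambda}$ up to $O(1)$ choices.

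For a subdivision $r=r_0\le\dots\le r_k=r'$ in $\mathcal R$, the chain rule therefore gives
$$\xi(r,r';\lambda+\Delta u+\Delta v)\le\sum_i\xi(r_i,r_{i+1};\lambda)\le\xi(r,r';\lambda).$$
By the right inequality, the sum decreases under refinement. Its infimum over subdivisions is thus additive, and equals $\Delta m_\lambda$ for a function $m_\lambda$ with $0\le\Delta m_\lambda\le\Delta G$.

Extend $m_\lambda$ affinely across gaps. As $\lambda\downarrow0$, its increments increase to those of a function $m$. By monotone convergence, $\dot m_{1/j}\uparrow\dot m$ almost everywhere. Moreover,
$$\Delta m_{1/j}\le\xi(r,r';\lambda)\le\Delta m\qquad\text{if }\ \Delta u+\Delta v\le\lambda\le1/j.$$
Differentiating and letting $j\to\infty$ proves (b).

For (a), put $M_i=L_{r_i,\,\lambda+v(r')-v(r_i)}$. These variables all resolve the original coordinate $\theta$ to the same accuracy. By (2), once $M_i$ and $Y_{r_{i+1}}$ are known, there are $O(\delta^{u(r_i)-u(r_{i+1})})$ possibilities for $M_{i+1}$. Hence
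$$H(M_{i+1}\mid M_i)\le\xi(r_i,r_{i+1};\lambda)+u(r_{i+1})-u(r_i).$$
Sum over $i$, take the infimum over subdivisions, and let $\lambda\to0$. This gives the first inequality. The second follows from $H(L_{r,\Delta v}\mid Y_r)\le2\Delta v$. ∎

## Appendix C: Conditions for Ordered Incidences

### C.1 Proof of Lemma 11

We use Theorem 1.7 of Cohen et al. (2024). There is a function $\varphi$ with $1_{[-0.4,0.4]}\le\varphi\le1_{[-0.6,0.6]}$ that has the following property. For finite multisets $P$ of points in a fixed square and $L$ of lines meeting it, put
$$B(\varrho)=\varrho^{-1}\sum_{p\in P,\ \ell\in L}\varphi(\operatorname{dist}(p,\ell)/\varrho).$$
Then
$$|B(\varrho)-B(\varrho/2)|\le C\big(|P||L|M_PM_L\varrho^{-3}\big)^{1/2},$$
where $M_P$ and $M_L$ are the largest numbers of points and lines in a $\varrho$-ball of the respective space.

Let $U,U'\subset Y$. Project the lines of $U$ and the points of $U'$ to the $(x,y)$-plane. Shift the lines in $y$ by the midpoint of $I$. Sum the inequality from $\varrho=5\rho$ down to a scale in $(\delta/4,\delta/2]$. This proves the claim for the event $(\omega,\omega')\in U\times U'$, with error $C_\eta K\rho^\eta\sqrt{|U||U'|}/|Y|$.

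Now sort the $2|Y|$ values of $f$ and $f'$, putting $f$ first in ties, and bisect the list recursively. The relation $f(\omega)\le f'(\omega')$ becomes a disjoint union of products $U\times U'$, one for each node of the bisection tree. At each of the $O(\log(2|Y|))$ depths, the sets $U$ are disjoint, and so are the sets $U'$. Cauchy–Schwarz gives $\sum\sqrt{|U||U'|}\le|Y|$ at each depth. Summing completes the proof. ∎

### C.2 Proof of Lemma 12

We look for a cell in which Lemma 11 applies and in which $x$ is nearly independent of the tube. In such a cell, ordered incidences can be counted directly at a coarse scale.

Suppose the lemma fails. Then there is a sequence of counterexamples with $\kappa_0\to0$ and $\delta:=\rho\to0$.

**Step 1: a regular clock.** Choose $p_i\in(1,P_i)$ with $p_1+p_2=3+4\eta$ and $\eta>0$. Build the hierarchy without strips, with prices $p\cdot a$.

For $q=(q_1,q_2)$, let $g(q)$ be the entropy of the partition into cells of shape $(\delta^{q_1},\delta^{q_2})$. This function is $2$-Lipschitz in $\ell^1$, and $g(q)\ge P\cdot q$ for $|q|_1\le1$.

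Write $q(r)=(u(r),v(r))$. By (M) and (S), we have $G(r)=g(q(r))$ on $\mathcal R$, and
$$g(q(r)+a)\ge g(q(r))+p\cdot a\qquad(r\in\mathcal C,\ a\ge0,\ |q(r)+a|_1\le1).\tag{9}$$

Across gaps of $\mathcal C$ we have $\Delta G\le p\cdot\Delta q$. Since $p_i<P_i$, the set $\mathcal C$ must have positive measure in every neighborhood of $0$.

Choose an arbitrarily small regular $r$ at which Lemma 10(b) also holds with $(x,u)$ and $(\theta,v)$ exchanged. That version has the same proof, because (2) is symmetric. The two conclusions we need, (11) and (12), are symmetric in squares and tubes. We may therefore assume $\dot v\le\dot u$.

**Step 2: leaving the path.** Put $k=\dot v/\dot u\in[0,1]$, $e_0=(1,k)$ and $\Gamma=\dot G/\dot u$. For $e\ge0$ define
$$g_\tau(e)=\frac{g(q(r)+\tau e)-g(q(r))}{\tau},\qquad \underline g(e)=\liminf_{\tau\to0}g_\tau(e).$$
The function $\underline g$ is Lipschitz and positively homogeneous. Since $r$ is a density point of $\mathcal C$, (9) gives
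$$\underline g(\lambda e_0+a)\ge\lambda\Gamma+p\cdot a\qquad(\lambda\ge0,\ a\ge0).\tag{10}$$
It also gives $\Gamma\ge p_1+kp_2$. Set
$$\beta_2=\inf_{d>0}\frac{\underline g(1,k+d)-\Gamma}{d},\qquad \beta_1=\Gamma-k\beta_2,\qquad \beta'=(\min(\beta_1,p_1),\beta_2).$$
Then $\beta_2\ge p_2$ and $\beta_1+\beta_2=\Gamma+(1-k)\beta_2\ge p_1+p_2$. Hence $\beta'_1+\beta'_2\ge3+4\eta$.

Choose $d>0$ so that $e^*=(1,k+d)$ satisfies $\underline g(e^*)\le\beta\cdot e^*+\eta d/10$. For every $e\ge e^*$,
$$\underline g(e)\ge\beta\cdot e^*+\beta'\cdot(e-e^*).$$
If $e$ is on or above the ray through $e_0$, this follows from $\underline g(e)\ge\beta\cdot e$. If $e$ is below the ray, apply (10) from the point of the ray with the same second coordinate as $e$. That point is also at least $e^*$.

Take $\tau\to0$ along a sequence with $g_\tau(e^*)\to\underline g(e^*)$. Fix a large $K$, and let $e_\tau$ minimize
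$$g_\tau(e)-(\beta'-(\eta,\eta))\cdot e\qquad\text{on }\ e^*+[0,K]^2.$$
The functions $g_\tau$ are uniformly Lipschitz, so the preceding bound implies $|e_\tau-e^*|_1\le d/5$ for small $\tau$.

The point $q=q(r)+\tau e_\tau$ satisfies
$$g(q+(a,0))+g(q+(0,a))-2g(q)\ge(3+2\eta)a\qquad(0\le a\le1-|q|_1).\tag{11}$$
For $a\le K\tau/2$, this follows from minimality. For larger $a$, (9) bounds the left side below by $(3+4\eta)a-4\tau|e_\tau|_1$, which suffices when $K$ is large.

**Step 3: near independence.** Put $t=\tau d/4$. Choose $r_1,r_2\in\mathcal C$ with $u(r_1)=q_1+o(\tau)$ and $u(r_2)=q_1+t+o(\tau)$. Then
$$q_2-v(r_1)\ge\tfrac45\tau d-o(\tau),\qquad \Delta u+\Delta v\le\tfrac12\tau d+o(\tau).$$
Lemma 10(b) therefore applies both at $\lambda=q_2-v(r_1)$ and at $\lambda+t$. At either value, (2) and (M) identify $\xi$ with the conditional entropy of the $x$-interval of length $\delta^{u(r_2)}$.

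Work in the frame of a nonempty cell with exponents $q$. We have shown that the $x$-interval of length $\delta^t$ has mutual information $o(\tau)$ with the $\delta^t$-tube. Given this interval, the $\delta^t$-square has entropy at most $t$. So square and tube have mutual information at most $t+o(\tau)$. Writing $\mu$ for mass in the cell, (U) gives
$$\mu(\text{square}\cap\text{tube})\le\delta^{-t-o(\tau)}\mu(\text{square})\,\mu(\text{tube}).\tag{12}$$

**Step 4: counting.** Draw $\omega_0$ from the cell. Then draw $\omega$ from its tube and, independently, $\omega'$ from its square. We have $|D(\omega,\omega')|\le4\delta^t$.

With probability at least $1/2$, at least a quarter of the tube has height at most $z_0$ and at least a quarter of the square has height at least $z_0$. Thus $z\le z'$ with probability at least $1/32$.

By (12), the law of $(\omega,\omega')$ has density at most $\delta^{-t-o(\tau)}$ with respect to independent pairs. So independent pairs satisfy $|D|\le4\delta^t$ and $z\le z'$ with probability at least $\delta^{t+o(\tau)}$.

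By (11) and (U), Lemma 11 applies down to scale $\delta^{1-|q|_1}$. Its error is $\delta^{\eta t-o(1)}$, which is negligible against the main term $\delta^{o(\tau)}$ when $\tau$ is small. Returning to the original set,
$$\Pr(D\in I,\ z\le z')\ge\delta^{1+2g(q)+o(\tau)}.$$
Since $r$ and $\tau$ can be arbitrarily small, the exponent can be made less than $1+\gamma$. This is a contradiction. ∎

## Appendix D: Geometry of Spread Pieces

### D.1 Proof of Lemma 13

Work in the frame of one piece $Y$.

**(a)** Suppose $w=0$. Then $e=\min(1,\delta/(lh))$ is $\delta^{o(1)}$. Restrict to the most populous $x$-interval of length $e/2$. By (S), Lemma 12 applies with $\rho=\hat\delta$ and $P_1=P_2=\frac32+\varepsilon$.

Pairs with $D\in I$ and $z\le z'$ therefore have probability at least $\hat\delta^{5/4}$. Equal pairs have probability at most $\hat\delta^{3/2}$. So some distinct pair has $D\in I$ and $E\le e/2$, contradicting (4).

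**(b)** Put $\rho=\delta^\lambda$ and $e=\rho^\kappa$. Partition $[0,1)$ into at most $5/e$ intervals of length at most $e/4$. For a flag $\omega_0$ with $x_0$ in the interval $J$, let
$$U(\omega_0)=\{\omega'\in Y:\ x'\in J,\ |D(\omega_0,\omega')|\le\rho,\ z'\ge z_0\}.$$
Call $\omega_0$ *poor* if this set has mass less than $\rho^{1+\varepsilon/2}$.

Poor flags have total mass less than $e/2$. Otherwise, those in some one interval would have mass at least $e^2/10$. For small $\kappa$, Lemma 12 applies to them with $P=(\frac74+\varepsilon,\frac54+\varepsilon)$ and $\gamma=\varepsilon/4$. It yields a poor flag for which $U(\omega_0)$ has mass at least $e^2\rho^{1+\varepsilon/4}/10$. This is impossible if $\kappa<\varepsilon/8$.

Suppose that (b) fails in $Y$. Then there are an interval $J$ and a set of flags $\omega$, of mass at least $e^2/10$, with the following property: the tube of $\omega$ contains a flag $\omega_0$ that is not poor, with $x_0\in J$ and $E(\omega,\omega_0)<-e$.

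Let $x_J$ be the midpoint of $J$. Define
$$f(\omega)=z+s(x_J-x)+e/2,$$
and let $f'(\omega')$ be $z'$ if $x'\in J$ and $-\infty$ otherwise. For $\omega$ and $\omega_0$ as above, every $\omega'\in U(\omega_0)$ satisfies $f(\omega)\le f'(\omega')$ and $|D(\omega,\omega')|\le4\rho$.

In Lemma 11 the main term is at least $ce^2\rho^{\varepsilon/2}$, while the error is $\rho^\varepsilon\delta^{-o(1)}$. Hence some pair has $D\in I$ and $f(\omega)\le f'(\omega')$. That pair has $E\le e/8-e/2<0$, so its flags are distinct. This contradicts (4).

**(c)** By (b), applied in both orders, two flags in the same tube have $|z-z'|\le2$ with probability $1-o(1)$. Since $|\Omega|\le\delta^{-O(1)}$, this gives $H(\lfloor z\rfloor\mid L_{r,\lambda})=0$. Thus $H(\lfloor z\rfloor\mid Y_r)\le2\lambda$. Let $\lambda\to0$. ∎

### D.2 Proof of Lemma 14

We first straighten the flags along thin tubes. We then find many lines with nearly equal slopes, and count their transverse triples.

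The count uses the endpoint multilinear Kakeya inequality (Guth, 2010), in the form given by Carbery and Valdimarsson (2013, Theorem 1). For $F$ infinite cylinders $T_i\subset\mathbb R^3$ with radius $\varrho$ and unit directions $e_i$,
$$\int_{\mathbb R^3}\Big(\sum_{i,j,k}1_{T_i}1_{T_j}1_{T_k}\,|\det(e_i,e_j,e_k)|\Big)^{1/2}\le C\varrho^3F^{3/2}.\tag{13}$$

Let $\tau$ be small. Write $A\lessapprox B$ for $A\le\delta^{-o(\tau)}B$, where the limit in $\delta$ is taken first, and write $A\approx B$ if this holds in both directions.

Since $r$ is a density point, each clock in $[r,r+2\tau]$ may be replaced by a clock in $\mathcal C$ within $o(\tau)$. We do so throughout. After clock time $t$, the frame of a descendant has relative parameters
$$(l,\alpha,h)\approx(\delta^{\dot ut},\delta^{\dot vt},\delta^{\dot\sigma t}).$$

**Step 0: transversality and tilt.** Let $Z$ be one of these spread pieces, and let $Z^*\subset Z$ have mass $\gtrapprox1$. In the frame of $Z$, property (S) shows that a $\theta$-interval of length $\varrho$ has mass at most $\delta^{-o(1)}\varrho^{1/4}$. A $\varrho$-strip has mass at most $\delta^{-o(1)}\varrho^\varepsilon$. Both bounds hold down to a fixed positive power of $\delta$.

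Choose two flags of $Z^*$, and then consider the strip around the line through their points $(\theta,s)$. It follows that at least half of the triples in $Z^*$ satisfy
$$|\hat\theta_1-\hat\theta_2|\gtrapprox1,\qquad \big|\det(1,\hat\theta_i,\hat s_i)_{i=1}^3\big|\gtrapprox1.\tag{14}$$

Suppose that the slopes of $Z^*$, in the frame of an ancestor, lie in an interval of length $\beta$. In that frame the determinant in (14) is multiplied by $\alpha h$, and it is $O(\alpha\beta)$. Also
$$s_1-s_2=h(\hat s_1-\hat s_2)+\zeta\alpha(\hat\theta_1-\hat\theta_2),$$
where $\zeta$ is the relative tilt. Together with (3), these facts give
$$h\lessapprox\beta,\qquad|\zeta|\alpha\lessapprox\beta,\qquad|E|\lessapprox l\beta.\tag{15}$$
The last bound holds for any two flags of $Z$ with the same value of $\lfloor\hat z\rfloor$. We may always take $Z^*=Z$ and $\beta=2$.

**Step 1: straightening.** Put
$$\nu=\dot m-(1+\varepsilon)\dot\sigma\in(0,2],\qquad t=\nu\tau/6,\qquad K=20/\kappa,\qquad r_1=r+\tau.$$
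In this step, $(l,\alpha,h)$ are the parameters from $r$ to $r_1$.

Work at clock $r$. Call a pair in one class of $L_{r,K\tau}$ *bad* if $E<-\delta^{20\tau}$ in either order. By Lemma 13(b) and Markov's inequality, outside a set of classes of mass $o(1)$, bad pairs have conditional probability at most $\delta^{10\tau}$.

Fix such a class. By Lemma 10(b), the pieces at clock $r_1$ cut it into parts of mass $\approx\delta^{\dot m\tau}$, which is at least $\delta^{3\tau}$. Put $\varpi=1/\log(1/\delta)$. For each part, let $[s^-,s^+]$ be the interval between the $\varpi$- and $(1-\varpi)$-quantiles of its slopes.

Suppose that part 2 lies at least $l$ to the right of part 1. Since $\varpi^2\delta^{6\tau}>\delta^{10\tau}$, some pair from these parts, with $s_1\le s_1^-$ and $s_2\ge s_2^+$, is not bad. By (1),
$$s_2^+\le s_1^-+2\delta^{20\tau}/l.$$

By (M), the parts split into $\lessapprox h^{-\varepsilon}$ families, each with $l$-separated $x$-intervals. In each family the lengths $s^+-s^-$ telescope to at most $3$. Their mean over the class is therefore $\lessapprox\delta^{\dot m\tau}h^{-\varepsilon}$.

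Consequently, with probability $1-o(1)$, two flags from the same part are not a bad pair and satisfy $|s-s'|\lessapprox\delta^{\dot m\tau}h^{-\varepsilon}$. By (1), they also satisfy $|E|\le\delta^{20\tau}+l|s-s'|$.

Pass to the frame at clock $r_1$. Since $|\zeta|\lessapprox1/\alpha$, the tilt contributes negligibly, and we obtain
$$|\theta-\theta'|,\ |s-s'|,\ |D|,\ |E|\ \lessapprox\ \delta^{\nu\tau}=\delta^{6t}.$$
In each part we can therefore choose the line of one flag as an *axis*. After discarding a fraction $o(1)$ of all flags, each remaining flag is within $\delta^{3t}$ of its axis in position and direction.

From now on we work in frames at clock $r_1$. Counts and masses refer to the uniform hierarchy before any discarding.

**Step 2: nearly equal slopes.** Put $t'=\dot vt/(\dot u+\dot v)$. By Lemma 13(c), at each of the clocks $r_1+t'$ and $r_1+t$, all but a fraction $o(1)$ of the flags use only $\delta^{-o(1)}$ values of $\lfloor\hat z\rfloor$ per piece. We may thus retain a fraction $\delta^{o(1)}$ of the flags so that each of these pieces uses only one value.

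Fix a class $A$ of $L_{r_1,\dot vt}$ in which the retained mass is $\gtrapprox1$. Each part from Step 1 meets $O(1)$ such classes. Call its intersection with $A$ a *fiber*. Discard the fibers whose retained fraction is less than half the average.

For $0\le a\le\tau$, Lemma 10(b) gives
$$\xi(r,r_1+a;K\tau)-\xi(r,r_1;K\tau)=\dot ma+o(\tau).$$
So each fiber meets $\approx\delta^{-\dot ma}$ pieces at clock $r_1+a$, in sets of comparable size. By (M), an $x$-interval of length $\delta^{\dot ua}$ has mass $\lessapprox\delta^{(\dot m-\varepsilon\dot\sigma)a}$ in the fiber. We have $\dot m>\varepsilon\dot\sigma$, so we may let $a/\tau\to0$ slowly. In each remaining fiber, a fraction $\gtrapprox1$ of the pairs then consists of retained flags with $|x_1-x_2|\gtrapprox1$.

At clock $r_1+t'$, each fiber meets $\approx\delta^{-\dot mt'}$ pieces. Since $(\dot u+\dot v)t'=\dot vt$, Lemma 10(b) and the Lipschitz dependence of $\xi$ on $\lambda$ show that all of $A$ also meets only $\approx\delta^{-\dot mt'}$ pieces. By double counting, there are two pieces $Z'_1,Z'_2$ that contain such a separated retained pair from a fraction $\gtrapprox1$ of the fibers. Keep only these fibers.

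By (15) with $\beta=2$, the retained flags of each $Z'_i$ have $x$-range and $z$-range $\lessapprox\delta^{\dot ut'}$. Every kept axis passes close to both pieces. Hence the slopes of all retained flags lie in an interval of length $\lessapprox\delta^{\dot ut'}$. Because $\dot u>\dot v$,
$$\delta^{\dot ut'}\le\beta:=\delta^{\dot vt/2}.$$

**Step 3: counting transverse triples.** Now let $(l,\alpha,h)$ be the parameters from $r_1$ to $r_1+t$. Let $F$ be the number of fibers in $A$, and let $P$ be the number of pieces at clock $r_1+t$ that meet $A$. Each fiber meets $\approx M:=\delta^{-\dot mt}$ of these pieces. Lemma 10(a) gives
$$P\lessapprox M/l.\tag{16}$$

By (U), each such piece $Z$ meets $\approx FM/P$ fibers, in sets of comparable size. Also $|Z\cap A|\approx|Z|$, since $Z$ meets $\lessapprox1$ classes of $L_{r_1,\dot vt}$. Therefore $\gtrapprox P$ pieces have retained mass $\gtrapprox1$. Call them *rich*.

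Take $(\theta_A,s_A)$ from one retained flag, and apply the linear map
$$(x,y,z)\mapsto\Big(x,\ \frac{y-\theta_Ax}{\alpha},\ \frac{z-s_Ax}{\beta}\Big).$$
All kept axes now have direction vectors $(1,\tilde\theta,\tilde s)$ of length $\lessapprox1$. Three further facts hold.

- By (2) and (15), the retained points of a rich piece have diameter $\lessapprox l$, and their axes pass within distance $\lessapprox l$ of them.
- By (14), each rich piece supplies $\gtrapprox(FM/P)^3$ triples of axes with determinant $\gtrapprox h/\beta$. The error in replacing flags by axes is $\lessapprox\delta^{2t}$, which is negligible.
- By (M), a ball of radius $\approx l$ meets the retained points of $\lessapprox h^{-\varepsilon}$ pieces. So the $l$-neighborhood of the retained points of rich pieces has volume $\gtrapprox Ph^\varepsilon l^3$.

Apply (13) to cylinders of a suitable radius $\approx l$ around the axes. We obtain
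$$Ph^\varepsilon\Big(\big(FM/P\big)^3\,h/\beta\Big)^{1/2}\lessapprox F^{3/2}.$$
Together with (16), this gives
$$M^3h^{1+2\varepsilon}\lessapprox P\beta\lessapprox M\beta/l.$$
Take exponents, divide by $t$, and let $\tau\to0$. The result is
$$2\dot m\le\dot u-\tfrac12\dot v+(1+2\varepsilon)\dot\sigma.\qquad∎$$
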